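\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}

\begin{document}

\title{A Short Proof for the Single-Population Ancestry Test in the Admixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the supervised Admixture Model, an individual's ancestry is a vector of mixture weights over $K$ reference populations. Dette, Heinzel, Lange and Pfaffelhuber introduced a constrained bootstrap test of whether the largest weight exceeds a given threshold, and showed that it is consistent and has asymptotic level $\alpha$.

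We give a short, self-contained proof of their theorem under the same assumptions. A single deterministic lemma, valid at every parameter value, controls the maximum likelihood estimator, its constrained version and its bootstrap version at once. No uniform law of large numbers, argmax theorem, delta method or conditional limit theorem is needed. The argument also shows that the marker design need not converge, and that the level is held uniformly on compact subsets of the interior of the parameter space.
\end{abstract}

\section{Introduction}

The genome of an individual is often summarized by the shares that $K$ reference populations contribute to it. In the Admixture Model, on which \textsc{Structure} \citep{pritchard} and \textsc{Admixture} \citep{alexander} are built, these shares are the weights of a mixture of allele frequencies. When the frequencies are known, only the weights remain to be estimated. \citet{DHLP} ask whether the largest weight $d_\infty$ exceeds a threshold $\eps_\infty>1/2$, and decide this by a parametric bootstrap from a null-constrained maximum likelihood estimator (MLE). By their Theorem~1, as the number of markers grows, the rejection probability tends to $0$, $\alpha$ or $1$ according as $d_\infty$ is below, at or above $\eps_\infty$. Our aim is a simpler proof of this theorem.

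The only earlier proof known to us is the original one. It obtains consistency of the estimators from \citet{hoadley}, then proves a conditional uniform law of large numbers and a conditional central limit theorem for the bootstrap sample. It concludes with the bootstrap delta method and an argument from \citet{DMVB}, where the constrained bootstrap was developed for regression curves. From these two papers we keep the centring of the bootstrap quantile at the constrained estimate. From \citet{DHLP} we also keep the idea of handling tied weights by looking at one component.

Other results on the model concern estimation rather than testing. \citet{PR} show that the log-likelihood is concave and quantify the effect of a finite reference database, and \citet{heinzel} gives limit laws for the MLE at a fixed parameter, including boundary points. The bootstrap requires in addition that the parameter be allowed to move.

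Our methods have well-known precedents. Validating a parametric bootstrap along deterministic sequences of parameters is a classical device \citep{beran84,beran97}. \citet{HP} derive consistency and normality from one approximation by means of convexity, and \citet{spokoiny} develops finite-sample expansions of general MLEs. \citet{DS} give finite-sample bounds for the weights of a mixture with known components. Closest to our main lemma is the way in which \citet{owen} first bounds and then linearizes the Lagrange multiplier of empirical likelihood.

The present proof rests on the observation that the log-likelihood ratio of the Admixture Model has exactly the form met in empirical likelihood: it is an average of terms $\log(1+h^TW_j)$ with independent, centred and bounded $W_j$. As the parameter space is bounded, an argument in the style of Owen's then holds for every sample and every parameter, with no preliminary consistency step. The bootstrap enters only through a non-random quantile function evaluated at the constrained estimate.

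Section~\ref{sec:model} recalls the model. Section~\ref{sec:test} describes the test and contains the complete proof, in Section~\ref{sec:theory}. Section~\ref{sec:discussion} compares the two proofs.

\section{The Admixture Model}\label{sec:model}

There are $K\ge2$ populations and $M$ markers, each with $I$ alleles. The known frequency of allele $i$ at marker $m$ in population $k$ is $p_{kim}$, so that $p_{\cdot\cdot m}\in(\mathbb S^I)^K$, where $\mathbb S^I$ is the set of probability vectors of length $I$. For $q\in\R^{K-1}$, let $q'\in\R^K$ be obtained by appending the entry that makes the components sum to one. Then
\[
q'_k-r'_k=a_k^T(q-r)\qquad(k=1,\dots,K),
\]
where $a_k$ is the $k$-th unit vector for $k<K$ and $a_K=(-1,\dots,-1)^T$.
\begin{itemize}
\item[$(A1)$] The parameter ranges over $\Theta=\{q\in\R^{K-1}: q'_k\ge\eps_q\text{ for all }k\}$, where $0<\eps_q<1/K$.
\end{itemize}
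This compact convex set is the one used by \citet{DHLP}. We write $\Theta^\circ$ for its interior. The allele probabilities are affine in $q$:
\[
\pi_{im}(q):=\langle q',p_{\cdot im}\rangle=p_{Kim}+q^Tv_{im},\qquad v_{im}:=(p_{kim}-p_{Kim})_{k=1,\dots,K-1}.
\]
Note that $\sum_i v_{im}=0$.

\begin{definition}[Admixture Model]
Under $\Pro_q$, the genotypes $X_1,\dots,X_M$ are independent, and $X_m\sim\mathrm{Multi}(2,(\pi_{im}(q))_{i=1,\dots,I})$.
\end{definition}

We realize each $X_m$ as the counts of two independent draws. This gives $n:=2M$ independent alleles, the $j$-th having type $Y_j$ and lying at marker $m_j=\lceil j/2\rceil$. Up to a positive factor and a term free of $q$, the log-likelihood is
\[
\ell(q)=\frac1n\sum_{j=1}^n\log\pi_{Y_jm_j}(q).
\]
The MLE $\hat q$ maximizes $\ell$ over $\Theta$. Here and below, any fixed rule may be used to choose among maximizers. The sample space is finite, so measurability is automatic.

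\section{Testing Single-Population Ancestry}\label{sec:test}

The hypotheses in Section~\ref{sec:hyp} and the procedure in Section~\ref{sec:algo} are those of \citet{DHLP}. Section~\ref{sec:theory} gives the new proof.

\subsection{The Hypothesis Test}\label{sec:hyp}

Put $d(q)=\max_k q'_k$. Let $q_0$ be the true parameter, $\Pro=\Pro_{q_0}$ and $d_\infty=d(q_0)$. For a threshold $\eps_\infty\in(\frac12,1-(K-1)\eps_q)$, the hypotheses are
\[
H_0: d_\infty\le\eps_\infty\qquad\text{vs.}\qquad H_1: d_\infty>\eps_\infty .
\]

\subsection{The Algorithm}\label{sec:algo}

\begin{algo}[Constrained bootstrap test]\label{alg}\leavevmode
\begin{enumerate}
\item Compute $\hat q$ and $\hat d_\infty=d(\hat q)$.
\item If $\hat d_\infty\le\eps_\infty$, set $\bar q=\hat q$. Otherwise let $\bar q$ maximize $\ell$ over the non-empty compact set $\{q\in\Theta: d(q)=\eps_\infty\}$.
\item Draw a sample from $\Pro_{\bar q}$, with MLE $\hat q^*$. Let $\xi^*_{1-\alpha}$ be the $(1-\alpha)$-quantile of $d(\hat q^*)$ given the data.
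\item Reject $H_0$ if $\hat d_\infty>\xi^*_{1-\alpha}$.
\end{enumerate}
\end{algo}

In practice the quantile is simulated. The theorem of \citet{DHLP} concerns the exact quantile, as here; their notation for $\bar q$ is $\hat{\hat q}$.

We restate the decision without reference to the bootstrap sample. Define the non-random function
\[
\kappa_M(q)=\inf\Big\{t:\ \Pro_q\big(\sqrt n\,(\hat d_\infty-d(q))\le t\big)\ge1-\alpha\Big\},\qquad q\in\Theta .
\]
Step~3 says that $\xi^*_{1-\alpha}=d(\bar q)+\kappa_M(\bar q)/\sqrt n$, and Step~2 gives $d(\bar q)=\min(\hat d_\infty,\eps_\infty)$. With $x_+=\max(x,0)$, therefore,
\begin{equation}\label{eq:reject}
\hat d_\infty>\xi^*_{1-\alpha}\quad\Longleftrightarrow\quad T_M:=\sqrt n\,(\hat d_\infty-\eps_\infty)_+>\kappa_M(\bar q).
\end{equation}

\subsection{Theoretical Results}\label{sec:theory}

The remaining assumptions of \citet{DHLP} are as follows.
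\begin{itemize}
\item[$(A2)$] There is $\eps_p\in(0,1/I)$ with $p_{kim}\ge\eps_p$ for all $k,i,m$.
\item[$(A3)$] The measures $\mu_M=\frac1M\sum_{m=1}^M\delta_{p_{\cdot\cdot m}}$ on $(\mathbb S^I)^K$ have a weak limit $\mu$.
\item[$(A4)$] If $g\in\R^K\setminus\{0\}$ has components summing to zero, then the set of $\mathbf p$ with $g^T\mathbf p_{\cdot i}>0$ for some $i$ has positive $\mu$-measure.
\end{itemize}
They are in force throughout, together with $(A1)$. Norms are Euclidean for vectors and Frobenius for matrices.

\begin{remark}[What the assumptions provide]
By $(A2)$, $\pi_{im}(q)\in[\eps_p,1]$ on $\Theta$. Put
\[
G_M=\frac1M\sum_{m,i}v_{im}v_{im}^T,\qquad V_M(q)=\frac1M\sum_{m,i}\frac{v_{im}v_{im}^T}{\pi_{im}(q)} .
\]
The entries of $G_M$ are $\mu_M$-integrals of polynomials on a compact set, so $G_M$ has a limit $G$ by $(A3)$. For $h\neq0$ and $g=(h,-\sum_kh_k)$, assumption $(A4)$ gives $h^TGh=\int\sum_i(g^T\mathbf p_{\cdot i})^2\,\mu(d\mathbf p)>0$. Hence there are $\lambda>0$ and $M_0$ such that
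\begin{equation}\label{eq:eig}
h^TV_M(q)h\ge h^TG_Mh\ge\lambda\|h\|^2\qquad(h\in\R^{K-1},\ q\in\Theta,\ M\ge M_0).
\end{equation}
This is our only use of $(A3)$ and $(A4)$.
\end{remark}

From now on $M\ge M_0$, and $C$ denotes constants that depend only on $K$, $\eps_p$ and $\lambda$. Fix $q\in\Theta$ and set
\[
W_j=\frac{v_{Y_jm_j}}{\pi_{Y_jm_j}(q)},\qquad S=\frac1n\sum_{j=1}^nW_j,\qquad J=\frac1n\sum_{j=1}^nW_jW_j^T,\qquad V=V_M(q).
\]
Under $\Pro_q$ the $W_j$ are independent, with $\|W_j\|\le\sqrt K/\eps_p$, $\E_qW_j=\sum_iv_{im_j}=0$ and $\E_qJ=V$. Every entry of $S$ and of $J-V$ is thus an average of $n$ independent, centred, bounded variables, and
\begin{equation}\label{eq:Delta}
\Delta:=\|S\|+\|J-V\|\qquad\text{satisfies}\qquad\E_q\Delta^2\le C/n .
\end{equation}
The following lemma, which holds for every sample, bounds estimation errors by $\Delta$.

\begin{lemma}\label{lem:det}
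Let $q\in\Theta$.
\begin{itemize}
\item[(i)] If $r\in\Theta$ and $\ell(r)\ge\ell(q)$, then $\|r-q\|\le C\Delta$.
\item[(ii)] If $\hat q\in\Theta^\circ$, then $\|\hat q-q-V^{-1}S\|\le C\Delta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=q+h\in\Theta$ and $t_j=h^TW_j$. Then $1+t_j=\pi_{Y_jm_j}(r)/\pi_{Y_jm_j}(q)$ lies in $[\eps_p,1/\eps_p]$, and
\begin{equation}\label{eq:LR}
\ell(q+h)-\ell(q)=\frac1n\sum_{j=1}^n\log(1+t_j).
\end{equation}

(i) On $[\eps_p,1/\eps_p]$ the second derivative of the logarithm is at most $-\eps_p^2$, so $\log(1+t_j)\le t_j-\eps_p^2t_j^2/2$. If \eqref{eq:LR} is non-negative, averaging gives $h^TJh\le2\eps_p^{-2}h^TS$. By \eqref{eq:eig}, and because $\|h\|\le\|r\|+\|q\|\le2$,
\[
\lambda\|h\|^2\le h^TVh\le h^TJh+\|J-V\|\,\|h\|^2\le\big(2\eps_p^{-2}\|S\|+2\|J-V\|\big)\|h\| .
\]
Hence $\|h\|\le C\Delta$.

(ii) At $h=\hat q-q$ the gradient of \eqref{eq:LR} vanishes. Since $\frac1{1+t}=1-t+\frac{t^2}{1+t}$, this reads
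\[
0=\frac1n\sum_{j=1}^n\frac{W_j}{1+t_j}=S-Jh+\frac1n\sum_{j=1}^n\frac{t_j^2\,W_j}{1+t_j}.
\]
The last term has norm at most $C\|h\|^2$. Thus $\|Vh-S\|\le\Delta\|h\|+C\|h\|^2\le C\Delta^2$ by (i), and $\|V^{-1}\|\le C$ by \eqref{eq:eig}.
\end{proof}

By part (i), \eqref{eq:Delta} and Markov's inequality, every $\Theta$-valued estimator $r$ with $\ell(r)\ge\ell(q)$, and in particular $\hat q$, satisfies
\begin{equation}\label{eq:tail}
\Pro_q\big(\|r-q\|>t\big)\le\frac{C}{nt^2}\qquad(q\in\Theta,\ t>0).
\end{equation}

Part (ii) yields asymptotic normality under moving parameters. We use Lyapunov's theorem \citep[Theorem~27.3]{billingsley} in the following form. In a triangular array of row-wise independent, centred and uniformly bounded real variables, the standardized row sums converge in distribution to $\mathcal N(0,1)$ if their variances tend to infinity.

\begin{lemma}\label{lem:clt}
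Let $q_0\in\Theta^\circ$, $k\in\{1,\dots,K\}$ and $\sigma_{M,k}^2=a_k^TV_M(q_0)^{-1}a_k$. For every non-random sequence $q_M\to q_0$ in $\Theta$,
\[
\sqrt n\,(\hat q'_k-q'_{M,k})/\sigma_{M,k}\dto\mathcal N(0,1)\qquad\text{under }\Pro_{q_M}.
\]
\end{lemma}

\begin{proof}
Take $q=q_M$ above. By \eqref{eq:tail}, $\hat q\in\Theta^\circ$ with probability tending to one, and by \eqref{eq:Delta}, $\sqrt n\,\Delta^2\to0$ in probability. So Lemma~\ref{lem:det}(ii) gives
\[
\sqrt n\,(\hat q'_k-q'_{M,k})=\frac1{\sqrt n}\sum_{j=1}^na_k^TV_M(q_M)^{-1}W_j+o_P(1).
\]
The summands are independent, centred and bounded by $C$, and the normalized sum has variance $a_k^TV_M(q_M)^{-1}a_k$. By $(A2)$, the map $q\mapsto V_M(q)$ is bounded by $C$ and $C$-Lipschitz on $\Theta$. The first property gives $\sigma_{M,k}^2\ge1/C$. The second, with \eqref{eq:eig} and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, shows that the variance equals $\sigma_{M,k}^2+o(1)$. Lyapunov's and Slutsky's theorems finish the proof.
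\end{proof}

We come to the main result, Theorem~1 of \citet{DHLP}.

\begin{theorem}\label{thm}
Assume $(A1)$--$(A4)$, and let $q_0\in\Theta^\circ$ and $\alpha\in(0,\frac12)$.
\begin{itemize}
\item[(a)] Under $H_0$,
\[
\lim_{M\to\infty}\Pro(\hat d_\infty>\xi^*_{1-\alpha})=\begin{cases}0&\text{if }d_\infty<\eps_\infty,\\ \alpha&\text{if }d_\infty=\eps_\infty.\end{cases}
\]
\item[(b)] Under $H_1$, $\ \lim_{M\to\infty}\Pro(\hat d_\infty>\xi^*_{1-\alpha})=1$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:reject}, we have to find the limit of $\Pro(T_M>\kappa_M(\bar q))$.

\medskip\noindent\textbf{Proof of part (a).} Let $U_M=\{q\in\Theta:\|q-q_0\|\le n^{-1/4}\}$. Lemma~\ref{lem:clt} applies to every sequence $q_M\in U_M$.

\begin{claim}\label{cl:1}
If $d_\infty<\eps_\infty$, the limit is $0$.
\end{claim}

Let $q_M\in U_M$ be arbitrary. If $\hat d_\infty\le d(q_M)$, then $\hat q'_k\le q'_{M,k}$ for an index $k$ at which $q'_M$ is maximal. Hence, by Lemma~\ref{lem:clt},
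\[
\Pro_{q_M}\big(\hat d_\infty\le d(q_M)\big)\le\max_k\Pro_{q_M}\big(\hat q'_k\le q'_{M,k}\big)\longrightarrow\tfrac12<1-\alpha ,
\]
so $\kappa_M(q_M)\ge0$ eventually. As the sequence was arbitrary, $\kappa_M\ge0$ on all of $U_M$ for large $M$. By \eqref{eq:tail}, with probability tending to one we have $\hat q\in U_M$ and $\hat d_\infty<\eps_\infty$. On this event $\bar q=\hat q$ and $T_M=0\le\kappa_M(\bar q)$.\hfill$\triangle$

\begin{claim}\label{cl:2}
If $d_\infty=\eps_\infty$, the limit is $\alpha$.
\end{claim}

Let $k$ be the index with $q'_{0,k}=\eps_\infty$, and write $\sigma_M=\sigma_{M,k}$. Since $\eps_\infty>\frac12$, we have $d(q)=q'_k$ for all $q$ near $q_0$. Thus \eqref{eq:tail} and Lemma~\ref{lem:clt} give, for every sequence $q_M\in U_M$,
\begin{equation}\label{eq:dclt}
\sqrt n\,\big(\hat d_\infty-d(q_M)\big)/\sigma_M\dto Z\sim\mathcal N(0,1)\qquad\text{under }\Pro_{q_M}.
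\end{equation}
The distribution function of $Z$ is continuous and strictly increasing, so $\kappa_M(q_M)/\sigma_M$ converges to the $(1-\alpha)$-quantile $u>0$ of $Z$. As the sequence was arbitrary, $\kappa_M/\sigma_M\to u$ uniformly on $U_M$.

The point $q_0$ is admissible in both maximizations of Algorithm~\ref{alg}, so $\ell(\bar q)\ge\ell(q_0)$. By \eqref{eq:tail}, $\Pro(\bar q\in U_M)\to1$, and therefore $\kappa_M(\bar q)/\sigma_M\to u$ in probability. Moreover, \eqref{eq:dclt} with $q_M=q_0$ shows that $T_M/\sigma_M\dto Z_+$. Since $Z_+$ has no atom at $u$, Slutsky's theorem gives $\Pro(T_M>\kappa_M(\bar q))\to\Pro(Z_+>u)=\alpha$.\hfill$\triangle$

\medskip\noindent\textbf{Proof of part (b).} The function $d$ is $\sqrt K$-Lipschitz, so \eqref{eq:tail} gives
\[
\Pro_q\big(\sqrt n\,|\hat d_\infty-d(q)|>t\big)\le C/t^2\qquad(q\in\Theta,\ t>0).
\]
Hence $\kappa_M\le\sqrt{C/\alpha}$ on all of $\Theta$. The same bound at $q=q_0$ shows that $T_M\to\infty$ in probability when $d_\infty>\eps_\infty$. The limit is therefore $1$.
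\end{proof}

Part (a) is a pointwise statement. With one further observation, its proof gives a uniform one.

\begin{corollary}\label{cor}
For $\alpha\in(0,\frac12)$ and every compact set $\mathcal C\subset\Theta^\circ$ on which $d\le\eps_\infty$,
\[
\limsup_{M\to\infty}\ \sup_{q\in\mathcal C}\Pro_q(\hat d_\infty>\xi^*_{1-\alpha})\le\alpha .
\]
\end{corollary}

\begin{proof}
By compactness, it suffices to bound the limit superior under $\Pro_{r_M}$ for a sequence $r_M\to q_0$ in $\mathcal C$. If $\hat d_\infty>\eps_\infty$, the segment from $r_M$ to $\hat q$ contains a point with $d=\eps_\infty$. By concavity, $\ell$ is at least $\ell(r_M)$ there. So $\ell(\bar q)\ge\ell(r_M)$ for every sample.

Enlarge the radius of $U_M$ by $\|r_M-q_0\|$. It still tends to zero, and by \eqref{eq:tail}, $U_M$ contains $\hat q$ and $\bar q$ with $\Pro_{r_M}$-probability tending to one. If $d(q_0)<\eps_\infty$, the proof of Claim~\ref{cl:1} gives the limit $0$. If $d(q_0)=\eps_\infty$, the proof of Claim~\ref{cl:2} gives $\kappa_M(\bar q)/\sigma_M\to u$ in probability. Since $T_M\le\sqrt n\,(\hat d_\infty-d(r_M))_+$, the bound $\alpha$ follows from \eqref{eq:dclt}.
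\end{proof}

\section{Discussion}\label{sec:discussion}

The original proof treats the MLE, the constrained MLE and the bootstrap MLE by separate arguments. Here one inequality, Lemma~\ref{lem:det}(i), covers all three, because it asks only that a point be at least as likely as the parameter generating the data. It needs neither an interior parameter nor a convex constraint set. It replaces both consistency lemmas of \citet{DHLP}, together with the Kullback--Leibler and equicontinuity arguments behind them. Lemma~\ref{lem:det}(ii) linearizes the MLE by an algebraic identity, and \eqref{eq:reject} makes conditional convergence and the bootstrap delta method unnecessary. The only limit theorems left are Slutsky's theorem and the one-dimensional central limit theorem for bounded summands.

The proof also shows which assumptions matter. Theorem~\ref{thm} and Corollary~\ref{cor} remain true if $(A3)$ and $(A4)$ are replaced by the weaker condition that the smallest eigenvalue of $G_M$ is eventually bounded away from zero, since only \eqref{eq:eig} was used. Under this condition the number of alleles may vary between markers, as $(A2)$ bounds it by $1/\eps_p$. Part (b) holds for all $\alpha\in(0,1)$, and also on the boundary of $\Theta$.

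Estimated reference frequencies and linked markers are not covered. In the first case the vectors $W_j$ are in general no longer centred, and in the second they are no longer independent.

\end{document}
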